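# Suitably random scale factors make differential evolution converge on smooth strictly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Locatelli and Vasile showed that differential evolution (DE) can fail on convex functions. They obtained convergence by requiring angle and distance bounds on the population at every iteration. We remove these requirements. Our only change to DE is to draw the scale factor $F$ from a fixed bounded density. Two regimes are considered. In the first, $E\log^+F$ exceeds an explicit threshold, and every population size $N\ge4$ and crossover rate in $(0,1)$ is allowed. In the second, $EF\ge1/2$, the population is large and the expected number of crossed coordinates is small. In both, convergence of the population to a non-stationary point of a $C^1$ function has probability zero. Under a further condition on the choice of parents and the support of $F$, the population converges with probability one to the minimizer of every strictly convex $C^1$ function that has one. Under the same condition, the first regime gives linear convergence on unconstrained strongly convex problems with Lipschitz gradient.

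**Keywords** Differential evolution · Dither · Premature convergence · Linear convergence

## 1 Introduction

Differential evolution [11] is a population method for the problem
$$\min_{\mathbf x\in D}f(\mathbf x).$$
Here $D$ is either $\mathbb R^d$ or a compact box with nonempty interior, and $f$ is continuously differentiable. We study Algorithm 1, which is basic DE with a random scale factor, a device known as *dither*. Gaussian factors appear in [14], and factors uniform on $(1/2,1)$ in [2].

> **Algorithm 1.** Fix $N\ge4$, a crossover rate $q\in(0,1)$, a probability density $\varphi$ on $(0,\infty)$ and a population $P_0\in D^N$. Given $P_k=(\mathbf x_{1,k},\dots,\mathbf x_{N,k})$, do the following independently for each member $i$.
>
> 1. Draw, independently, parents $(a,b,c)$, a factor $F$ with density $\varphi$, and a mask $J\subset\{1,\dots,d\}$ which contains each coordinate independently with probability $q$.
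> 2. Form the candidate whose $j$-th coordinate is $x^j_{a,k}+F(x^j_{b,k}-x^j_{c,k})$ for $j\in J$, and $x^j_{i,k}$ otherwise.
> 3. Let $\mathbf x_{i,k+1}$ be the candidate if it lies in $D$ and has a smaller value than $\mathbf x_{i,k}$. Otherwise let $\mathbf x_{i,k+1}=\mathbf x_{i,k}$.

Under the *classical rule*, the parents are uniform among the triples with $i,a,b,c$ distinct. Under the *relaxed rule*, used in the convergence proofs of [7,13], they are uniform among the triples with $b\ne c$. Either rule is allowed unless we say otherwise. We always assume that $\varphi\le M$ for some $M\ge1$, and that no two members of $P_0$ agree in any coordinate. A uniform sample from a box has this property almost surely.

Locatelli and Vasile [7] obtained convergence on strictly convex functions provided that the spread of the population is maintained from outside. We show that, with a suitable $\varphi$, DE restores its spread by itself. In the two regimes H1 and H2 of Sect. 3, it almost surely does not collapse onto a non-stationary point (Theorem 3.1). If stagnation is also excluded, by condition R1 or R2, it finds the minimizer of a strictly convex function (Theorem 3.2). Under H1 the rate is then linear for smooth strongly convex functions on $\mathbb R^d$ (Theorem 3.3).

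Section 2 reviews earlier work and shows that an arbitrary density does not suffice. Section 3 contains the convergence theorems. One step of their proof, needed only under H2, is carried out in Sect. 4.

## 2 Known results and a non convergence example

A survey of the theory of DE is given in [10]. The convergent variants in [4,5] add global sampling, which is the source of their guarantees. The analysis in [3] treats a model for the density of the population. The general framework of [8] takes a drift inequality as a hypothesis, and the hitting time bounds of [9] depend on how often the run visits favorable configurations.

The results closest to ours are those of [13] and [7]. By [13], with the relaxed rule and a constant $F\in(0,1)$, the population collapses to a point when $f$ is strictly quasi-convex. Two reasons why this point may fail to be optimal are identified in [7]:

**A1** all members come to share a wrong value of some coordinate;

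**A2** the members keep moving, but their steps shrink too fast.

An instance of A1 is given there for $f=\|\mathbf x\|^2$. Theorem 3.1 of [7] then states convergence with probability one for a strictly convex $C^1$ function with an interior minimizer. Its hypothesis is that, at every iteration, some difference $\mathbf v_k$ of two members satisfies
$$\min_j|v_k^j|\ge\eta_k\|\mathbf v_k\|,\qquad\|\mathbf v_k\|\ge\rho_k,\qquad\text{where }\rho_k\to0,\quad\sum_k\eta_k\rho_k=\infty.\tag{1}$$
These conditions have to be enforced by displacing members. They also imply $\sum_k\operatorname{diam}P_k=\infty$, so they are incompatible with linear convergence of the population. Theorem 3.2 of [7] keeps the angle condition and prescribes the lengths of the scaled differences.

A factor with a density excludes A1, by Lemma 3.1 below, but it does not exclude A2. Put
$$w=q(1-q)^dN^{-3}.$$
This is a lower bound for the probability that a member draws the empty mask. It is also a lower bound for the probability that it draws a prescribed one-element mask together with prescribed parents.

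**Example 2.1** Let $f=\|\mathbf x\|^2$ and $D=[-1,1]^d$, and use the relaxed rule. Suppose that $F<1$ almost surely and $EF\le w^N/(4N)$. Let $r_k$ be the length of the interval spanned by the first coordinates. Let $\tau$ be the first iteration at which one of them lies outside $(1/4,3/4)$.

With probability at least $w^N$, the member with the least first coordinate draws the empty mask, while every other member draws $J=\{1\}$, takes that member as $a$, and has $x_b^1<x_c^1$. Before $\tau$ these candidates are all accepted, and then $r_{k+1}\le r_k\max F$, the maximum being over the $N$ factors drawn. In every case $r_{k+1}\le(1+2\max F)r_k$. So the conditional mean of $r_{k+1}$ is at most $(1-w^N/2)r_k$ for $k<\tau$, and
$$E\sum_{k<\tau}r_k\le2r_0/w^N.$$

A uniform initial population has, with positive probability, all first coordinates in $[1/2,\,1/2+w^N/40]$. The right side is then at most $1/20$. Each end of the spanned interval moves outward by at most $r_k$ at iteration $k$, so $\tau<\infty$ forces $\sum_{k<\tau}r_k\ge1/5$. Hence $\tau=\infty$ with conditional probability at least $3/4$. On this event, by Lemmas 3.1 and 3.5, no two members ever share a coordinate, and yet the population converges to a point other than $\mathbf 0$. This is A2.

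## 3 Recovering convergence through the scale factor

Put $\Lambda=4MN^2$. Either of the following conditions will prevent A2. Infinite expectations are allowed.

**H1** $E\log^+F>\log\Lambda+2(2d\Lambda+1)w^{-2N}$.

**H2** $EF\ge1/2$, $N\ge N_0$ and $dq\le\eta_0$, where $N_0$ and $\eta_0>0$ are constants, fixed in Sect. 4, which depend only on $\varphi$.

Either of the next two will prevent stagnation.

**R1** The relaxed rule is used and $P(F<1)>0$.

**R2** The classical rule is used, $D=\mathbb R^d$, $N\ge2d+3$, and $\varphi>0$ on $(0,1)$.

None of these conditions involves $f$. The requirement $EF\ge1/2$ holds for the uniform laws on $(0,1)$ and $(1/2,1)$, and for the modulus of a standard Gaussian or Cauchy variable. For given $N,d,q$, H1 holds for the uniform law on a long enough interval. It holds for all $N,d,q$ at once if any bounded density is mixed, with an arbitrarily small weight, with the density $1/(t\log^2t)$ on $(e,\infty)$.

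As in the theory of evolution strategies (see, e.g., [12]), the aim is to show that steps grow on a slope. We follow one coordinate $j$, making no assumption on which moves involving several coordinates are accepted.

For $y\in\mathbb R^N$ let
$$m(y)=\min_{i\ne l}|y_i-y_l|,\qquad r(y)=\max_{i,l}|y_i-y_l|.$$
Using the draws of member $i$, put $z_i=y_a+F(y_b-y_c)$, and call $i$ *active* if $j\in J$. Let $\mathcal F_k$ be the history before the draws of iteration $k$. A *coordinate process* is an adapted sequence $y_k\in\mathbb R^N$, starting with distinct entries, in which inactive members stay in place and each active member either stays or moves to $z_i$. The $j$-th coordinates of DE form such a process. We write $m_k=m(y_k)$ and $r_k=r(y_k)$. As before,
$$r_{k+1}\le(1+2\max F)\,r_k.\tag{2}$$

Given $\Gamma\ge1$, an active member is *pure* if $J=\{j\}$ and $F\le\Gamma$, and *mixed* otherwise. A *slope process* is a coordinate process in which each pure member moves to $\max\{y_i,z_i\}$. We state estimates for a deterministic start. They apply, conditionally, from any finite stopping time on.

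**Lemma 3.1** *In a coordinate process the entries stay distinct almost surely, and $Y_k=\log^+(m_k/m_{k+1})$ satisfies*
$$P(Y_k>t\mid\mathcal F_k)\le q\Lambda e^{-t}\ \ (t\ge0),\qquad E[Y_k\mid\mathcal F_k]\le q\Lambda,\qquad E[e^{Y_k/2}\mid\mathcal F_k]\le1+q\Lambda.$$

*Proof* If $Y_k>t$, then for some active $i$ the point $z_i$ is within $e^{-t}m_k$ of one of the $2(N-1)$ points $y_l,z_l$ with $l\ne i$. Given all draws except the factor of $i$, the density of $z_i$ is at most $M/m_k$. A union bound gives the first inequality, which implies the other claims. ∎

**Lemma 3.2** *Under H1 there is a $\Gamma$ such that every slope process satisfies*
$$E\min\{\log^+(m_2/m_0),\log\Gamma\}\ge2d\Lambda+1.\tag{3}$$

*Proof* Take $\Gamma$ with $NP(F>\Gamma)\le1/4$. At the first iteration, let the lowest member draw $J=\{j\}$, the highest member as $a$, two further members with $y_b>y_c$, and a factor $F_*\le\Gamma$. Let all others draw the empty mask. The two highest entries are then at least $F_*m_0$ apart.

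At the second iteration, let these two members draw the empty mask. Let every other member draw $J=\{j\}$, the second highest as $a$, the highest as $b$, and a prescribed fourth member as $c$. Then $z_i>y_i$, and these $z_i$ are independent with densities at most $M/(F_*m_0)$. Some factor exceeds $\Gamma$ with probability at most $1/4$. Two of the $N$ proposed positions are closer than $F_*m_0/\Lambda$ with probability at most $N^2M/\Lambda=1/4$. If neither happens, $m_2\ge F_*m_0/\Lambda$.

The left side of (3) is therefore at least
$$\tfrac12w^{2N}\big(E[\log^+F;\,F\le\Gamma]-\log\Lambda\big).$$
By H1 this exceeds $2d\Lambda+1$ for large $\Gamma$. ∎

**Lemma 3.3** *Let $V$ be a Borel function with $\log m\le V\le\log r$, and write $V_k=V(y_k)$. Suppose there are $G,A,\varepsilon>0$ such that every slope process has a deterministic $t\in\{1,\dots,G\}$ with*
$$E\min\{V_t,\log r_0+A\}\ge V_0+\varepsilon.$$
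*Then $\sup_kr_k=\infty$ almost surely for every slope process.*

*Proof* Put $\tau_0=0$. Let $\tau_{n+1}-\tau_n$ be the least $t$ for which the hypothesis holds conditionally on $\mathcal F_{\tau_n}$. The variables
$$\Theta_n=\min\{V_{\tau_{n+1}},\log r_{\tau_n}+A\}-V_{\tau_n}$$
have conditional mean at least $\varepsilon$. Fix $R\ge r_0$, and let $\nu$ be the first $n$ with $r_{\tau_n}>R$. By Lemma 3.1, $\Theta_n1_{n<\nu}$ is integrable. Telescoping gives $\sum_{n<\nu\wedge l}\Theta_n\le\log R+A-V_0$ for every $l$. Hence $\varepsilon E\nu\le\log R+A-V_0$, and $\nu<\infty$ almost surely. ∎

**Proposition 3.1** *Under H1 or H2 there is a $\Gamma$ such that every slope process has $\sup_kr_k=\infty$ almost surely.*

*Proof* Under H1, Lemmas 3.1 and 3.2 give $E\min\{\log(m_2/m_0),\log\Gamma\}\ge1$. So Lemma 3.3 applies with $V=\log m$. The case H2 is proved in Sect. 4. ∎

For $\bar{\mathbf x}\in D$, let $I(\bar{\mathbf x})$ be the set of $j$ such that $\partial_jf(\bar{\mathbf x})(x^j-\bar x^j)<0$ for some $\mathbf x\in D$. The point is *stationary* if $I(\bar{\mathbf x})=\emptyset$. In the interior of $D$ this means $\nabla f(\bar{\mathbf x})=\mathbf 0$.

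**Theorem 3.1** *Let $f$ be continuously differentiable, and assume H1 or H2. The probability that all members converge to a common non-stationary point is zero.*

*Proof* Let $B$ be an open ball with rational center and rational radius $\rho$, let $2B$ be its concentric double, and let $s=\pm1$. Call $(B,j,s)$ a *slope* if, for some $\gamma_B>0$,
$$s\,\partial_jf\le-\gamma_B\ \text{ on }D\cap2B,\qquad\mathbf x+\rho s\mathbf e_j\in D\ \text{ for all }\mathbf x\in D\cap B.$$
For $\mathbf x\in D\cap B$ and $|t|\le\rho$, the candidate $\mathbf x+ts\mathbf e_j$ is then accepted exactly when $t>0$, in which case it lowers $f$ by at least $\gamma_Bt$. There are countably many slopes. For each $j\in I(\bar{\mathbf x})$ there is one with coordinate $j$ and $\bar{\mathbf x}\in B$.

Fix a slope and $k_0$, and take $\Gamma$ from Proposition 3.1. Let $\tau$ be the first $k\ge k_0$ at which $P_k\not\subset B$ or $(1+\Gamma)\operatorname{diam}P_k>\rho$. Put $y_{i,k}=sx^j_{i,k}$ for $k_0\le k\le\tau$. Before $\tau$, pure members have $|z_i-y_i|\le\rho$, so they move to $\max\{y_i,z_i\}$. From $\tau$ on, continue $y$ by applying this rule to pure members and leaving all others in place.

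This defines a slope process, whose range is bounded on $\{\tau=\infty\}$. By Proposition 3.1, $\tau<\infty$ almost surely. But convergence to a common non-stationary point would give $\tau=\infty$ for some slope and some $k_0$. ∎

We turn to convex functions. Let $h(f,P)$ be the expected decrease of $\sum_if(\mathbf x_i)$ in one iteration from $P$.

**Lemma 3.4** *Let $f$ be strictly convex and $C^1$, and assume R1 or R2. If $P^n\to P$ in $D^N$, $\operatorname{diam}P>0$, and continuous functions $f_n$ tend to $f$ locally uniformly, then $\liminf h(f_n,P^n)>0$.*

*Proof* By Fatou's lemma it suffices to find a set of draws of positive probability which improve a member of $P$, and which give feasible candidates for every population.

Under R1 we use the move from [7,13]. Let $i=b$ be a worst member, let $a=c$ be a member located elsewhere, and take the full mask and $F<1$. The candidate is a proper convex combination of the two points, so it is feasible and improves $\mathbf x_i$.

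Under R2 feasibility is automatic. Suppose that improvement has probability zero, and let $D'$ be the smallest box containing $P$. For each coordinate, mark one member attaining its maximum and one attaining its minimum. Let $i$ be unmarked, and let $j$ be a nonconstant coordinate. Take $J=\{j\}$, the two members marked for $j$ as $b,c$ in either order, and any fourth member as $a$. The new coordinate has positive density almost everywhere on the $j$-th side of $D'$.

By continuity, no change of one coordinate within $D'$ improves $\mathbf x_i$. So $\mathbf x_i$ is stationary in $D'$, and is therefore the unique minimizer over $D'$. At least three members are unmarked. Used as parents with the full mask, they reproduce this minimizer, which improves any member located elsewhere. This is a contradiction. ∎

**Lemma 3.5** *Let $f$ be strictly convex and $C^1$, with a minimizer over $D$, and assume R1 or R2. Then almost surely all members converge to a common point.*

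*Proof* The members stay in a compact sublevel set, and $E\sum_kh(f,P_k)<\infty$. By Lemma 3.4, $\operatorname{diam}P_k\to0$ almost surely.

The steps also tend to zero. Indeed, let $\mathcal E_k$ be the event that $\operatorname{diam}P_k\le\varepsilon$ and $\|\mathbf x_{1,k+1}-\mathbf x_{1,k}\|>2\varepsilon$. Since member 2 may independently draw the empty mask,
$$P(\operatorname{diam}P_{k+1}>\varepsilon\mid\mathcal F_k)\ge(1-q)^dP(\mathcal E_k\mid\mathcal F_k).$$
By Lévy's conditional Borel–Cantelli lemma the left side is almost surely summable. By the same lemma, only finitely many $\mathcal E_k$ occur.

Let $(B,j,s)$ be a slope, let $P_k\subset B$, and put $y_i=sx^j_{i,k}$. For uniformly chosen $i$, the law of $z_i-y_i$ is symmetric, as the exchange $(i,a,b,c)\mapsto(a,i,c,b)$ shows. Counting only the mask $\{j\}$, we get
$$h(f,P_k)\ge\tfrac12\gamma_B\,q(1-q)^{d-1}\sum_iE\big[|z_i-y_i|\,1_{|z_i-y_i|\le\rho}\mid\mathcal F_k\big].$$
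The steps of member 1 are eventually shorter than $\rho$. So almost surely, for every slope,
$$\sum_k1_{P_k\subset B}\,|x^j_{1,k+1}-x^j_{1,k}|<\infty.\tag{4}$$

Let $\bar{\mathbf x}$ be a limit point of $\mathbf x_{1,k}$, and suppose that it is not the limit. For small $\varepsilon>0$, take times at which $\mathbf x_{1,k}$ tends to $\bar{\mathbf x}$, and follow the sequence from each until it first leaves the $\varepsilon$-ball about $\bar{\mathbf x}$. The exit points have a limit point $\mathbf x'$ with $\|\mathbf x'-\bar{\mathbf x}\|=\varepsilon$. If $\varepsilon$ is small enough, (4) shows that $\mathbf x'$ and $\bar{\mathbf x}$ agree in every coordinate of $I(\bar{\mathbf x})$. Thus $\nabla f(\bar{\mathbf x})^T(\mathbf x'-\bar{\mathbf x})\ge0$, and strict convexity gives $f(\mathbf x')>f(\bar{\mathbf x})$. This is impossible, since both values equal the limit of the monotone sequence $f(\mathbf x_{1,k})$. ∎

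We now obtain the conclusion of [7, Theorem 3.1] without conditions (1), and without requiring an interior minimizer.

**Theorem 3.2** *Let $f$ be continuously differentiable and strictly convex, with minimizer $\mathbf x^*$ over $D$. Assume H1 or H2, and assume R1 or R2. Then, with probability one, $\mathbf x_{i,k}\to\mathbf x^*$ for every $i$.*

*Proof* The common limit given by Lemma 3.5 is stationary by Theorem 3.1. The only stationary point is $\mathbf x^*$. ∎

The next proof combines the logarithm of the error with a penalty for small steps. Potentials of this kind were used for evolution strategies in [1].

**Theorem 3.3** *Let $D=\mathbb R^d$, and let $f$ be $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient. Assume H1, and assume R1 or R2. Put $R_k=\max_i\|\mathbf x_{i,k}-\mathbf x^*\|$. There are $c_0>0$, depending only on $N,d,q,\varphi,\kappa$, and $C_0$, depending also on $f$ and $P_0$, such that*
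$$P(R_k>C_0e^{-c_0k})\le C_0e^{-c_0k}\qquad\text{for all }k.$$
*Moreover, with probability one,*
$$-3\Lambda\le\liminf_k\frac{\log R_k}k\le\limsup_k\frac{\log R_k}k\le-c_0.$$

*Proof* Normalize so that $\mu=1$, $\mathbf x^*=\mathbf 0$ and $f(\mathbf 0)=0$. Put $\Delta_k=\sum_if(\mathbf x_{i,k})$. Then $R_k^2\le2\Delta_k$ and $\operatorname{diam}P_k\le2\sqrt{\Delta_k}$. Let $m^j_k$ and $Y^j_k$ refer to coordinate $j$. Take $\Gamma$ from Lemma 3.2, and define $\rho$ by $1/\rho=2\kappa\sqrt{Nd}\,(1+2\Gamma)^2$.

Suppose first that $\operatorname{diam}P_k\le\rho\sqrt{\Delta_k}$. A worst member $\mathbf x$ has $\|\nabla f(\mathbf x)\|^2\ge2\Delta_k/N$. So some $\partial_jf$ has a constant nonzero sign within distance $\sqrt{\Delta_k/(Nd)}/\kappa$ of $\mathbf x$. Orient coordinate $j$ downhill. On the event constructed in Lemma 3.2 only this coordinate changes. By (2) all candidates on that event lie within the stated distance, so the prescribed moves are accepted. Thus (3) holds conditionally for $m^j_{k+2}/m^j_k$.

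Suppose next that $\operatorname{diam}P_k>\rho\sqrt{\Delta_k}$. Replace $f$ by $f(\sqrt{\Delta_k}\,\cdot)/\Delta_k$ and $P_k$ by $P_k/\sqrt{\Delta_k}$. The normalized functions with parameter $\kappa$ form a compact class under locally uniform convergence. The rescaled populations are bounded and have diameter at least $\rho$. Lemma 3.4 therefore gives a uniform $h_0>0$ with $E[1-\Delta_{k+2}/\Delta_k\mid\mathcal F_k]\ge h_0$.

Put $\beta=d+(2d\Lambda+1)/h_0$ and $\Psi_k=\beta\log\Delta_k-\sum_j\log m_k^j$. Then $\Psi_{k+2}-\Psi_k$ is at most
$$W=\sum_j(Y^j_k+Y^j_{k+1})-\beta\Big(1-\frac{\Delta_{k+2}}{\Delta_k}\Big)-\sum_j\min\Big\{\log^+\frac{m^j_{k+2}}{m^j_k},\log\Gamma\Big\}.$$
In both cases $E[W\mid\mathcal F_k]\le-1$. Also, $W$ is bounded below by a constant and, by Lemma 3.1, has a uniformly exponential upper tail. A second-order expansion gives $E[e^{\lambda W}\mid\mathcal F_k]\le e^{-\lambda/2}$ for a fixed small $\lambda>0$. By Markov's inequality,
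$$P(\Psi_{2n}>\Psi_0-n/4)\le e^{-\lambda n/4}.$$
Since $\Psi_k\ge(\beta-d/2)\log\Delta_k-d\log2$ and $\Delta_k$ is non-increasing, the probability bound follows. The Borel–Cantelli lemma then gives the bound on the upper limit.

Finally, Lemma 3.1 gives $P(\sum_{l<k}Y^1_l>3\Lambda k)\le e^{-\Lambda k/2}$. As $2R_k\ge m^1_k$, this gives the bound on the lower limit. ∎

## 4 Expansion when the mean factor is at least one half

It remains to prove Proposition 3.1 under H2. We may assume $E\log^+F<\infty$, since otherwise H1 holds. An active member is pure with probability $\sigma=(1-q)^{d-1}P(F\le\Gamma)$, independently of its parents. In this section $y_k$ is a slope process with
$$q\le\eta,\qquad1-\sigma\le\eta,$$
where $\eta$ will be chosen in terms of $\varphi$ alone. Thresholds on $N$ never depend on $d$, $q$, $\Gamma$ or the process.

We first show that the spread doubles in bounded time, except with probability exponentially small in $N$. Such exceptions cannot be ignored over an infinite run, and one of them might shrink the whole population to the scale of its closest pair. A second estimate therefore shows that very unequal gaps do not persist.

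Let $S(y)$ be the distance between the lower and upper *quartiles* of $y$, that is, its $\lceil N/4\rceil$-th smallest and $\lceil N/4\rceil$-th largest entries. For a probability law on $\mathbb R$, let $X_0,\dots,X_3$ be independent samples, independent of $F$, and put
$$u(x)=P(X_1>x),\qquad\zeta=F(X_2-X_3),\qquad p(x)=P(X_1+\zeta>x).$$
We write $u_y,p_y$ when the law is the empirical law of $y$. A *block* consists of $\ell=\lceil\delta/q\rceil$ iterations.

**Lemma 4.1** *There is an absolute constant $C_1$ with the following property. Let $0<\delta<1/4$ and $\eta\le\delta^2$, and let $N$ be large in terms of $\delta$. With probability at least $1-e^{-c_\delta N}$, where $c_\delta>0$ depends only on $\delta$, the states $y=y_0$ and $y'=y_\ell$ satisfy*
$$\sup_x\big|u_{y'}-u_y-\delta(1-u_y)p_y\big|\le C_1\delta^2.\tag{5}$$

*Proof* If $i$ is never active in the block, put $\hat y_i=y_i$. Otherwise put $\hat y_i=\max\{y_i,\,y_a+F(y_b-y_c)\}$, with the draws of its first active iteration applied to the initial state. The $\hat y_i$ are independent.

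A member is active at least once with probability $\delta+O(\delta^2)$, and this probability is at most $2\delta$. For uniform $i$, the law of $(i,a,b,c)$ is within $O(1/N)$ in total variation of the uniform law on $\{1,\dots,N\}^4$. Hence
$$Eu_{\hat y}=u_y+\delta(1-u_y)p_y+O(\delta^2).$$
Apply Hoeffding's inequality to the open and closed half-lines at the quantiles of levels $\delta^2,2\delta^2,\dots$ of the mean empirical law of $\hat y$. By monotonicity, $\sup|u_{\hat y}-Eu_{\hat y}|\le2\delta^2$ except with exponentially small probability.

We have $y'_i=\hat y_i$ unless one of the following occurs:

- $i$ is active at least twice, or is mixed at least once;
- a parent other than $i$, drawn at the first active iteration of $i$, is active during the block.

Events of the first kind are independent and have probability $O(\delta^2)$. For the second kind, condition on the masks. Except with exponentially small probability, at most $3\delta N$ members are ever active. For these members the events are conditionally independent, with probability $O(\delta)$. By Hoeffding's inequality, $y'$ and $\hat y$ differ in $O(\delta^2N)$ entries, again except with exponentially small probability. ∎

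Relation (5) is an Euler step for a front equation of the type introduced in [6]. The constant
$$\gamma=\min_{t>0}\frac{\cosh t}t=1.5088\ldots>\frac32$$
is suggested by the usual formula for the speed of such fronts. We use it to show that the leading edge outruns the mean.

**Lemma 4.2** *Let $EF\ge1/2$. There are $\delta\in(0,1/4)$ and an integer $T$, depending only on $\varphi$, with the following property. If $S(y^0)>0$ and consecutive terms of $y^0,\dots,y^T\in\mathbb R^N$ satisfy (5), then $S(y^n)>2S(y^0)$ for some $n\le T$.*

*Proof* Otherwise, for each $k\ge5$ take a counterexample with $\delta=1/k$ and $T=k^2$. Normalize it so that the initial quartiles are $0$ and $1$. Let $u^k_t,p^k_t$ belong to its term of index $\lfloor kt\rfloor$. Uniformly in $x$,
$$u^k_t=u^k_0+\int_0^t(1-u^k_s)p^k_s\,ds+O((1+t)/k).\tag{6}$$
By Helly's theorem at rational times and (6), a subsequence converges at every $(t,x)$ to a function $u_t(x)$. This function is non-increasing in $x$ and Lipschitz in $t$. Since $u^k/2\le p^k\le1$ and $S\le2$, we have
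$$\tfrac12u(1-u)\le\partial_tu\le1-u,\qquad u_t(x)<\tfrac34\ \Longrightarrow\ u_t(x+2)\le\tfrac14.\tag{7}$$
Also $u_0\ge3/4$ on $(-\infty,0)$, $1/4\le u_0\le3/4$ on $[0,1)$, and $u_0(1)\le1/4$.

*Tail bounds.* Put $\xi_t=\inf\{x:u_t(x)\le1/4\}$. By (7), $\xi_t\le\xi_{t+1/3}\le\xi_t+2$, so $\xi_t$ is finite. At $x=\xi_t+1+2n$ we therefore have $u\le1/4$, and hence $\partial_tu\ge3u/8$, throughout $[t,t+n/3]$. Thus
$$u_t(\xi_t+1+2n)\le e^{-n/8}.$$

For the other tail put $o=\xi_t-3$, so that $u_t(o)\ge3/4$. For $x\ge4$,
$$p^k_s(o+x)\ge P(F\ge\tfrac12)\,u^k_s(o)^2\,\big(1-u^k_s(o-2x)\big).$$
For $s\in[t,t+1/3]$, (7) gives $u_s(o+x)<3/4$ and $1-u_s\ge e^{-1/3}(1-u_t)$. Inserting these bounds in (6) and passing to the limit, we get
$$u_{t+1/3}(o+x)\ge c'\,(1-u_t(o-2x))$$
with a constant $c'>0$. Together with the first tail bound, this yields a constant $C$ such that
$$u_t(\xi_t+x)+1-u_t(\xi_t-x)\le Ce^{-x/32}\qquad(t,x\ge0).\tag{8}$$

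So for each $t$ the empirical laws converge weakly to a probability law whose tail is $u_t$ off a countable set. Let $p_t$, $\zeta$ and $X_0,\dots,X_3$ refer to this law. Then $p^k_t\to p_t$ off a countable set. By (6) and Fubini's theorem, $\partial_tu=(1-u)p$ almost everywhere.

*Speed of the mean.* Put $g_t=E|X_1-X_0|=2\int u_t(1-u_t)\,dx$, which is positive by (7). Then
$$\int(1-u_t)p_t\,dx=E(X_1+\zeta-X_0)^+\le\tfrac12(1+EF)\,g_t.\tag{9}$$

*Speed of the edge.* Let $0<\alpha<1/2$, $\gamma_\alpha=\gamma(1-\alpha)(1-2\alpha)$ and $\chi(u)=\min\{u,\alpha\}^\alpha$. We use the conventions $0^{\alpha-1}=\infty$ and $\infty\cdot0=0$. We claim that, for $0\le v\le u\le1$,
$$\alpha\big[u^{\alpha-1}(1-u)v+v^{\alpha-1}(1-v)u\big]\ge2\gamma_\alpha\big(\chi(u)-\chi(v)\big).\tag{10}$$
Only the case $0<v<\alpha$ needs proof. Then $u^\alpha v+v^\alpha u\le2\alpha v^{\alpha-1}u$. With $L=\log(u/v)$, the left side of (10) is therefore at least
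$$(1-2\alpha)\,\alpha\,\big[u^{\alpha-1}v+v^{\alpha-1}u\big]=2\alpha(1-2\alpha)(uv)^{\alpha/2}\cosh\big((1-\tfrac\alpha2)L\big).$$
Moreover, using $x\cosh x\ge\sinh x$ for $x\ge0$,
$$\cosh\big((1-\tfrac\alpha2)L\big)\ge\cosh((1-\alpha)L)\cosh\tfrac{\alpha L}2\ge\gamma(1-\alpha)\tfrac2\alpha\sinh\tfrac{\alpha L}2.$$
Since $2(uv)^{\alpha/2}\sinh(\alpha L/2)=u^\alpha-v^\alpha\ge\chi(u)-\chi(v)$, the claim follows.

By the symmetry of $\zeta$, we have $p_t(x)=\frac12E[u_t(x+|\zeta|)+u_t(x-|\zeta|)]$ for almost every $x$. Multiply by $\alpha u_t^{\alpha-1}(1-u_t)$, integrate, and shift $x$ by $|\zeta|$ in the second term. Applying (10) with $u=u_t(x)$ and $v=u_t(x+|\zeta|)$ gives
$$\int\alpha u_t^{\alpha-1}(1-u_t)p_t\,dx\ge\gamma_\alpha E\!\int\!\big[\chi(u_t(x))-\chi(u_t(x+|\zeta|))\big]dx=\gamma_\alpha\alpha^\alpha\,EF\,g_t.\tag{11}$$
Fix $\alpha$ so small that $\gamma'=\gamma_\alpha\alpha^\alpha>3/2$.

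*The contradiction.* By the chain rule for monotone absolutely continuous functions, the time integral over $[0,t]$ of the left side of (11) is $\int(u_t^\alpha-u_0^\alpha)\,dx$. This is finite by (8), which is already a contradiction if $EF=\infty$.

Otherwise put $U_t=\int(u_t^\alpha-u_t)\,dx$. From (9), (11) and $EF\ge1/2$,
$$U_t\ge U_0+\tfrac12\big(\gamma'-\tfrac32\big)\int_0^tg_s\,ds,\qquad U_0>0.$$
Now $0\le u^\alpha-u\le(u(1-u))^\alpha$, so $U_t$ is bounded by (8). Hence $g_t\to0$ along some sequence of times. After centering at $\xi_t$, (8) and dominated convergence give $U_t\to0$ along that sequence. This contradicts $U_t\ge U_0$. ∎

Fix these $\delta$ and $T$, and let $\eta\le\delta^2$. A member is inactive throughout $T$ blocks with probability at least $2^{-T}$. So, except with exponentially small probability, one of the $\lceil N/4\rceil$ lowest members and one of the $\lceil N/4\rceil$ highest both stay in place. Together with Lemmas 4.1 and 4.2, this gives $c_1>0$, depending only on $\varphi$, such that for large $N$
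$$P\big(S(y_{n\ell})>2S(y_0)\text{ for some }n\le T,\text{ and }r_k\ge S(y_0)\text{ for all }k\le T\ell\big)\ge1-e^{-c_1N}.\tag{12}$$

Now set
$$\theta=\min\{c_1/15,\,1/4\},\qquad\eta=\min\{\delta^2,\,\theta/40\},\qquad\eta_0=\eta/2,\qquad Q=e^{\theta N}.$$
Choose $\Gamma$ with $P(F>\Gamma)\le\eta/2$. Then $dq\le\eta_0$ implies $q\le\eta$ and $1-\sigma\le\eta$, as required.

Let $g_1\ge\dots\ge g_{N-1}$ now denote the gaps between neighboring entries of $y$, sorted by size. Define
$$\Phi(l)=\frac{e^{\theta l}-1}{e^{\theta(N-1)}-1},\qquad V(y)=\sum_{l=1}^{N-1}\big(\Phi(l)-\Phi(l-1)\big)\log g_l,\qquad Z(y)=\log\frac{r(y)}{m(y)}.$$
Then $\log m\le V\le\log r$. By Lemma 3.1 and (2), $V_k$ and $Z_k=Z(y_k)$ are integrable.

**Lemma 4.3** *If $N$ is large in terms of $\varphi$, then $EV_1-V_0\ge q\,(Q^{-2}Z_0-Q^4)$.*

*Proof* Let $K(\rho)$ and $K'(\rho)$ count the gaps larger than $\rho$ in $y=y_0$ and in $y_1$. Then
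$$V_1-V_0=\int_0^\infty\big[\Phi(K'(\rho))-\Phi(K(\rho))\big]\frac{d\rho}\rho.\tag{13}$$
The range $\rho\ge g_1$ contributes a nonnegative amount. The range $\rho<m_0$ contributes at least $-Y_0$, whose mean is at least $-q\Lambda$.

Put $\varepsilon=e^{-Q^3}$, and call $\rho\in[m_0,g_1)$ *clear* if no gap of $y$ lies in $[\varepsilon\rho,\rho/\varepsilon]$. The other values in this range have $d\rho/\rho$-measure at most $2NQ^3$. For them the mean of the bracket in (13) is at least $-qN$, since nothing changes unless some member is active. We shall show that
$$E\,\Phi(K'(\rho))-\Phi(K(\rho))\ge qQ^{-2}\qquad\text{for clear }\rho.\tag{14}$$
As $g_1\ge r_0/N$, it then follows that
$$EV_1-V_0\ge qQ^{-2}(Z_0-\log N-2NQ^3)-2qN^2Q^3-q\Lambda,$$
which proves the lemma for large $N$.

Fix a clear $\rho$. The gaps larger than $\rho$ divide the members into *clusters* of diameter less than $N\varepsilon\rho$, which are more than $\rho/\varepsilon$ apart. There are at least two clusters, and not all are singletons. Call $(b,c)$ *tight* if $b$ and $c$ lie in one cluster, and *wide* otherwise.

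Let $\mathcal E$ be the event that some active member $i$ either has $F\ge1/(N\varepsilon)$, or has a wide pair and $z_i$ within $2\rho$ of an entry of $y$ or of another $z_l$. For a wide pair the density of $z_i$ is at most $M\varepsilon/\rho$. So, for large $N$,
$$P(\mathcal E)\le q\Big(\frac{N\,E\log^+F}{Q^3-\log N}+2\Lambda\varepsilon\Big)\le qQ^{-2}.$$

We distinguish two kinds of draws.

- Member $i$ *splits* if it is pure, $a\ne i$ lies in its cluster, and $b$ lies in a higher cluster than $c$.
- Member $i$ *merges* if it is active, $(b,c)$ is tight, $a$ lies in another cluster, and either that cluster is higher or $i$ is mixed.

Let $\omega_i$ be $1$ for a split, $-1$ for a merge and $0$ otherwise. These variables are independent. For each cluster $\mathcal C$ put
$$X_{\mathcal C}=\sum_{i\in\mathcal C}\omega_i-1_{\{\text{all members of }\mathcal C\text{ split}\}},\qquad\text{and let}\quad X=\sum_{\mathcal C}X_{\mathcal C}.$$

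*Outside $\mathcal E$ we have $K'\ge K+X$.* Say that a cluster *survives* if some new entry is within $\rho$ of it. New entries near different clusters are more than $N\rho$ apart, so a gap larger than $\rho$ separates them. Each accepted wide move gives a further, isolated entry. So $K'+1$ is at least the number of surviving clusters plus the number of accepted wide moves.

It thus suffices to show that the number of accepted wide moves from $\mathcal C$, less one if $\mathcal C$ does not survive, is at least $X_{\mathcal C}$. Every split is an accepted wide move, because $z_i>y_a+2\rho>y_i$. This settles the cases in which some member of $\mathcal C$ merges or all split.

In the remaining case some member neither splits nor merges. If it stays in place, $\mathcal C$ survives. If it makes a wide move, that move compensates for a possible loss of $\mathcal C$. If it makes a tight move, it lands within $\rho$ of $y_a$. Since it does not merge, and pure members cannot move down, we then have $a\in\mathcal C$, and $\mathcal C$ survives.

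*Splits balance merges.* Let $\pi_i^\pm=P(\omega_i=\pm1)$ and $\pi=\sum_i\pi_i^+$. Under either rule, the map $(i,a,b,c)\mapsto(c,b,a,i)$ is a bijection from the index tuples of splits onto those with $(b,c)$ tight and $a$ in a higher cluster than $i$. Exchanging $i$ and $a$ maps the latter onto the tight tuples with $a$ in a lower cluster. Consequently
$$\sum_i\pi_i^-=\frac{2-\sigma}\sigma\,\pi\le(1+3\eta)\pi.$$
For $N\ge5$ such tuples exist: take $b,c$ in a largest cluster, and observe that the remaining members meet at least two clusters. Hence $\pi\ge q/(2N^3)$.

Write $Ee^{\theta\omega_i}=1+v_i$, where $v_i=\pi_i^+(e^\theta-1)-\pi_i^-(1-e^{-\theta})$. We have $|v_i|\le2\theta(\pi_i^++\pi_i^-)$ and $\pi_i^++\pi_i^-\le\eta$. Therefore
$$\sum_i\log(1+v_i)\ge\sum_i(v_i-v_i^2)\ge\pi\big(\theta^2/2-3\theta\eta-12\theta^2\eta\big).$$
Since $1+v_i\ge e^{-\theta}$ and $e^{2\theta}\le2$,
$$Ee^{\theta X_{\mathcal C}}=\prod_{i\in\mathcal C}(1+v_i)-(1-e^{-\theta})\prod_{i\in\mathcal C}e^\theta\pi_i^+\ge\Big(1-\theta\prod_{i\in\mathcal C}2\pi_i^+\Big)\prod_{i\in\mathcal C}(1+v_i).$$
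A singleton cannot split, so in all cases $\prod_{\mathcal C}2\pi_i^+\le2\eta\sum_{\mathcal C}\pi_i^+$. The $X_{\mathcal C}$ are independent. Using $\log(1-x)\ge-2x$ on $[0,1/2]$, we get
$$\log Ee^{\theta X}\ge\pi(\theta^2/2-10\theta\eta)\ge\pi\theta^2/4\ge q\theta^2/(8N^3).$$

Finally, $X\le N$, so for large $N$
$$Ee^{\theta(K'-K)}\ge Ee^{\theta X}-Q\,P(\mathcal E)\ge1+q\big(\theta^2/(8N^3)-Q^{-1}\big)\ge1+qQ^{-1}.$$
The denominator of $\Phi$ is less than $Q$, and (14) follows. ∎

*Proof of Proposition 3.1 under H2* Put $n=\lceil Q^7\rceil$ and $G=nT\ell$. Divide time into phases. A phase ends with the first block after which $S$ has more than doubled, or after $T$ blocks if there is none. By (12), outside an event $\mathcal B$ of probability at most $(3nT+1)e^{-c_1N}$, each of the first $3nT+1$ phases has both properties in (12). Then $r_t\ge2^nm_0$ for all $t\in[G,3G]$.

On $\mathcal B$ we use $\log(r_t/m_0)\ge-Y$, where $Y=\sum_{k<3G}Y_k$. Since $q\ell\le1$, Lemma 3.1 gives $Ee^{Y/2}\le e^{3nT\Lambda}$. Thus
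$$E[Y;\mathcal B]\le6nT\Lambda\,P(\mathcal B)+E(Y-6nT\Lambda)^+\le6nT\Lambda\,P(\mathcal B)+2.$$
The first term tends to zero as $N\to\infty$, because $14\theta<c_1$. So for large $N$,
$$E\log r_t\ge\log m_0+n/2\qquad(G\le t\le3G).\tag{15}$$

Put $z^*=2Q^6$. By Lemma 4.3, $EV_{t+1}-EV_t$ is always at least $-qQ^4$, and is at least $qQ^4$ when $EZ_t\ge z^*$. There are three cases.

- If $Z_0\ge z^*$, then $EV_1\ge V_0+q$.
- If $EZ_t\ge z^*$ for all $t\in[G,3G)$, then $EV_{3G}\ge V_0+qQ^4G\ge V_0+q$.
- Otherwise $Z_0<z^*$, and $EZ_t<z^*$ for some $t\in[G,3G)$. For large $N$, (15) gives
$$EV_t\ge E\log r_t-z^*\ge V_0+n/2-2z^*\ge V_0+q.$$

Let $N_0$ be large enough for all the estimates of this section. It depends only on $\varphi$.

By (2), $V_t\le\log r_0+\Sigma$ for $t\le3G$, where $\Sigma$ is the sum of $\log(1+2F)$ over all draws of the first $3G$ iterations. This sum is integrable, and its law does not depend on the process. Choose $A$ with $E(\Sigma-A)^+\le q/2$. Then Lemma 3.3 applies with $\varepsilon=q/2$. ∎

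## 5 Conclusions

The angle and distance conditions of [7] can be replaced by a random scale factor whose law is fixed before the run and does not depend on the objective. Under H1 or H2, together with R1 or R2, DE converges with probability one on every strictly convex $C^1$ function with a minimizer. Under H1 the convergence is linear on smooth strongly convex unconstrained problems, a rate that conditions (1) exclude. Example 2.1 shows that some restriction on the law is necessary.

We make no claim that our constants are of practical size. We have not proved a rate under H2. Nor do our results cover the usual uniform laws when the crossover rate is large.
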